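\documentclass[11pt,a4paper]{article}
\usepackage[margin=2.5cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumerate,cite}

\newtheorem{thm}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{lem}{Lemma}
\theoremstyle{definition}
\newtheorem{defn}{Definition}
\newtheorem{rem}{Remark}
\newtheorem{example}{Example}

\newcommand{\R}{\mathbb{R}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\PGL}{\mathrm{PGL}_2(\mathbb{R})}
\newcommand{\Os}{\mathcal{O}}
\newcommand{\Ks}{\mathcal{K}}
\newcommand{\Ds}{\mathcal{D}}
\newcommand{\m}[1]{\boldsymbol{#1}}
\newcommand{\tran}{^{\mathsf{T}}}
\newcommand{\e}{\mathrm{e}}
\newcommand{\dd}{\mathrm{d}}
\DeclareMathOperator{\cl}{cl}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\diag}{diag}

\title{Chaos or Order: A Generic Dichotomy for\\ Planar Periodic Event-Triggered Control}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
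\maketitle

\begin{abstract}
In simulations of periodic event-triggered control (PETC), inter-sample times usually settle into a periodic pattern or look chaotic. We prove that, for disturbance-free linear loops of order two, these are generically the only possibilities. The plant and gain must satisfy an algebraic condition, which holds for almost all of them. Then, for an open and dense set of quadratic triggering conditions whose matrices may depend on the time since the last sample, almost every initial state ends in one of finitely many regimes. Each regime is a stable periodic pattern or an ergodic chaotic attractor. In particular, the average inter-sample time exists almost everywhere and takes finitely many values. Neither the triggering threshold nor the checking period has to be small. The result follows from a theorem on density of hyperbolicity for piecewise projective circle maps in which the branches are fixed and only the discontinuities may move.
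\end{abstract}

\section{INTRODUCTION}

Event-triggered control (ETC) updates the control input only when a condition on the state asks for it \cite{tabuada}. In periodic ETC (PETC), this condition is tested at multiples of a checking period \cite{heemels}. The purpose is to save transmissions, so a basic question about any such loop is how often it transmits in the long run. Before this rate can be computed, one has to know that it exists and how it depends on the initial state.

The literature on ETC traffic follows two lines. The first studies the map from one sample to the next. Periodic and chaotic-looking sequences were reported in \cite{velasco}, planar loops with small thresholds were explained in \cite{postoyan}, and conditions for convergence to constant or periodic patterns were given in \cite{rajan1,rajan2}. The second line builds finite-state traffic models \cite{kolarijani,chen}, from which the smallest average inter-sample time can be bounded and sometimes computed \cite{gleizer1}. Gleizer and Mazo \cite{gleizer2} joined the two lines. They exhibited planar loops with numerically chaotic traffic, observed that worst-case metrics may describe only a null set of initial states, and proposed robust metrics instead. Their method can give the robust average exactly when the finite model certifies order. For chaotic traffic it gives a bound, complemented by a simulation whose validity rests on a statistical test of ergodicity.

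These results leave open whether stable periodicity and ergodic chaos exhaust the typical behaviors. Already in the plane, the direction of the sampled state evolves under a discontinuous circle map that contracts in some places, expands in others, and may reverse orientation. Maps of this kind can have Cantor attractors and neutral aperiodic dynamics; see \cite{bpp} for the possible limit sets. For smooth one-dimensional maps, the analogous question is answered by density of hyperbolicity \cite{gs,lyubich,kss}. For discontinuous maps, the closest results we know concern special branches. Nogueira, Pires and Rosales \cite{npr} fix contracting branches with disjoint images and obtain periodicity for almost every position of the discontinuities. Jain and Liverani \cite{jl} treat generic piecewise contractions. Drach, Staresinic and van Strien \cite{dss} prove density of stability for piecewise translations, perturbing both the translations and the discontinuities. In PETC, contraction and expansion coexist, and the branches are dictated by the plant and the gain: a change of triggering condition moves only the discontinuities.

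This work shows that this freedom is enough. We consider disturbance-free planar linear PETC whose transition matrices are \emph{free} (Def.~\ref{def:free}). This holds for almost every plant and gain, and for the PETC examples of \cite{gleizer2}. We prove that, for an open and dense set of quadratic triggering conditions, either sampling is periodic or all of the following hold: (i) the direction map is hyperbolic, that is, it expands uniformly away from the basins of finitely many attracting cycles (Theorem~\ref{thm:main}); (ii) almost every initial state ends in one of at most $4(\bar k-1)$ attractors, where $\bar k$ is the maximum number of checks between samples, and each attractor is a stable periodic pattern or is chaotic and ergodic (Theorem~\ref{thm:metrics}); and (iii) either the traffic has positive entropy, or it is eventually periodic from every initial state (Theorem~\ref{thm:entropy}). As in the framework of \cite{gleizer2}, the triggering matrix may depend on the time since the last sample, and our perturbations use this freedom. The main tool is a closing lemma (Prop.~\ref{prop:closing}): if moving the discontinuities cannot create a periodic orbit in a trapped region, then two different products of transition matrices are proportional.

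The paper is organized as follows. Section~\ref{sec:prelim} collects preliminaries, and \S\ref{sec:petc} describes the traffic model and the problem. Density of hyperbolicity is proved in \S\ref{sec:qual}, with two proofs deferred to the Appendix. The consequences for traffic metrics are derived in \S\ref{sec:quant}. Examples are given in \S\ref{sec:examples}, and the scope of the results is discussed in \S\ref{sec:conc}.

\section{Mathematical Preliminaries}\label{sec:prelim}

The projective line $\PP$ is the set of lines through the origin of $\R^2$, identified with the circle $\R/\pi\mathbb Z$. Intervals of $\PP$ are nondegenerate and not dense, and inequalities refer to the order within a short interval. We write $|J|$ for the length of an interval, $\cl J$ for its closure, and $B(x,r)=(x-r,x+r)$. A set is \emph{residual} if it contains a countable intersection of open dense sets. Matrices and vectors are in bold.

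\subsection{Projective maps}

A nonsingular $2\times2$ matrix induces a diffeomorphism of $\PP$, called a projective map. These maps form the group $\PGL$, and each is determined by its values at three points.

\begin{defn}[Free matrices]\label{def:free}
Nonsingular matrices $\m M_1,\dots,\m M_{\bar k}\in\R^{2\times2}$ are \emph{free} if every product $\m M_{k_n}\cdots\m M_{k_1}$, $n\ge1$, has two distinct complex eigenvalues, and products over different index sequences are never proportional.
\end{defn}

We use four elementary facts about the maps induced by free matrices.
\begin{enumerate}[(P1)]
\item A nonempty product is conjugate to an irrational rotation, or it has an attracting fixed point ($|u'|<1$), a repelling one ($|u'|>1$), and all other points converge to the former. Indeed, in any other case some power would have a double eigenvalue. If the product maps an interval into itself, its attracting fixed point lies in the closure of that interval.
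\item If two nonempty products commute in $\PGL$, their index sequences commute, so they are powers of the same primitive sequence \cite{lothaire}.
\item Suppose that projective maps $u_n$ send an open interval $I$ into a fixed interval. Then a subsequence converges in $\PGL$, or converges on $I$ to a constant with derivatives tending to zero. In particular, $u_n'(x)$ is bounded for each $x\in I$. To see this, normalize the matrices and note that a rank-one limit cannot have its kernel in $I$.
\item There is a common Lipschitz constant $D$ for the functions $\log|g'|$, where $g$ is induced by some $\m M_k$. Hence, if $V_0,\dots,V_n$ are the successive images of an interval under $n$ such maps, the distortion $\sup|u'|/\inf|u'|$ of their composition $u$ on $V_0$ is at most $\exp(D\sum_{l<n}|V_l|)$.
\end{enumerate}

\subsection{Expanding maps}

\begin{thm}[Ma\~n\'e \cite{mane}; see also {\cite[Ch.~III]{dmvs}}]\label{thm:mane}
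Let $F$ be a $C^2$ map of the circle, and let $X$ be a compact proper subset with $F(X)\subseteq X$. Suppose that $X$ contains no critical point and that all its periodic points have multiplier of modulus greater than one. Then there are $C>0$ and $\lambda>1$ with $|(F^n)'|\ge C\lambda^n$ on $X$ for all $n$.
\end{thm}

\begin{thm}[Lasota--Yorke, Li--Yorke \cite{lasota,li,bg}]\label{thm:ly}
Let $F$ be a map of a compact interval with finitely many pieces, each extending to a $C^2$ map on its closure, and suppose that $\inf|(F^N)'|>1$ for some $N$. Then $F$ has finitely many ergodic absolutely continuous invariant probability measures. Each is equivalent to Lebesgue measure on a finite union of intervals, and almost every orbit enters one of these unions.
\end{thm}

\section{Planar PETC and its traffic}\label{sec:petc}

Consider the sample-and-hold loop
\begin{equation}\label{eq:plant}
\dot{\m\xi}(t)=\m A\m\xi(t)+\m B\m K\m\xi(t_n),\qquad t\in[t_n,t_{n+1}),\quad \m\xi(t)\in\R^2 .
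\end{equation}
Fix a checking period $h>0$ and an integer $\bar k\ge2$. If $\m x$ is the last sample, the state $k$ checks later is $\m M_k\m x$, where
\[
\m M_k=\e^{\m Akh}+\int_0^{kh}\e^{\m At}\,\dd t\,\m B\m K .
\]
We call the loop \emph{free} if $\m M_1,\dots,\m M_{\bar k}$ are free. Almost every loop is free (Prop.~\ref{prop:free}).

A \emph{trigger} is a tuple $(\m Q_1,\dots,\m Q_{\bar k-1})$ of symmetric $4\times4$ matrices, one for each check \cite{heemels,gleizer2}. It determines the inter-sample time
\begin{equation}\label{eq:tau}
\tau(\m x)=h\min\{k\ge1\mid k=\bar k\text{ or }\m x\tran\m N_k\m x>0\},\qquad
\m N_k=\begin{bmatrix}\m M_k\\ \m I\end{bmatrix}\tran\m Q_k\begin{bmatrix}\m M_k\\ \m I\end{bmatrix}.
\end{equation}
The samples obey $\m x_{n+1}=\m M_{\tau(\m x_n)/h}\m x_n$, and the \emph{traffic} is the sequence $\{\tau(\m x_n)\}$. We always assume $\m x_0\ne\m0$. Since $\tau$ depends only on the line through $\m x$, the traffic of a free loop is generated by a map $f:\PP\to\PP$, the \emph{direction map}.

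\subsection{Sector maps}

\begin{defn}[Sector map]
Let $d\ge2$ points $c=(c_1,\dots,c_d)$, the \emph{cuts}, divide $\PP$ into open arcs. Give each arc a label in $\{1,\dots,\bar k\}$, with different labels on adjacent arcs. The \emph{branch} of an arc labeled $k$ is the projective map induced by $\m M_k$. The \emph{sector map} $f_c$ applies to each point of an arc the branch of that arc. The branches to the left and right of $c_i$ are denoted by $g_i^-$ and $g_i^+$.
\end{defn}

The labels are kept fixed, and $c$ is the parameter. A \emph{word} is a finite sequence of arcs, identified by their indices. We use the same symbol for the composition of their branches, which is defined on all of $\PP$. A point \emph{follows} a word if its successive iterates lie in the listed arcs. An orbit of $f_c$ stops if it hits a cut, and it is \emph{regular} if it never does. The \emph{itinerary} of a regular orbit is its sequence of arcs. A \emph{closed orbit} may continue from a cut with either adjacent branch.

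Call a trigger \emph{nondegenerate} if all $\m N_k$ are nonsingular and no two of the forms $\m x\tran\m N_k\m x$ vanish on a common line.

\begin{prop}\label{prop:sector}
Consider a free loop. Nondegenerate triggers are open and dense. Near each of them, either $\tau$ is constant, or $f$ is a sector map with fixed labels and $d\le2(\bar k-1)$ cuts. In the latter case the map from triggers to $c$ is continuous and open, and every orbit of $f$ is a closed orbit of $f_c$.
\end{prop}
\begin{proof}
The map $\m Q_k\mapsto\m N_k$ is linear and onto, so we may use the $\m N_k$ as parameters. The first claim follows. For a nondegenerate trigger, $\tau$ jumps exactly at those null lines of some $\m N_k$ on which all earlier forms are negative, and there it takes one of the two adjacent values. On every other null line, an earlier form is positive. Both conditions are open. Finally, the two null lines of an indefinite form depend continuously on it and can be moved independently.
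\end{proof}

An open dense set of cut positions therefore gives an open dense set of triggers.

\subsection{Problem statement}

The metrics of interest are the limit average and the limit inferior of the traffic, and its \emph{behavioral entropy} \cite{gleizer2}. The latter is $\limsup_n\frac1n\log\mathcal N_n$, where $\mathcal N_n$ is the number of sequences of $n$ consecutive inter-sample times that the loop can produce.

\medskip\noindent\textbf{Problem Statement.} For a given free loop and a generic trigger, (i) classify the limit traffic of almost every initial state, and (ii) determine whether its average exists and how it depends on that state.

\section{Qualitative analysis: density of hyperbolicity}\label{sec:qual}

Throughout this section the matrices are free. A \emph{sink} is an attracting regular periodic orbit. A \emph{trap} is an open set $\Os$, possibly empty, made of one interval around each point of finitely many sinks, such that $\cl\Os$ contains no cut, $f_c(\cl\Os)\subseteq\Os$, and every point of $\Os$ converges to a sink.

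\begin{defn}[Hyperbolicity]\label{def:hyp}
The map $f_c$ is \emph{hyperbolic} if there are a trap $\Os$ and an integer $N$ such that $|u'(x_0)|>1$ for every closed orbit segment $x_0,\dots,x_N$ that avoids $\Os$, where $u$ is the word of the segment.
\end{defn}

\begin{thm}\label{thm:main}
For free matrices and any labeling of the arcs, the set of $c$ for which $f_c$ is hyperbolic is open and dense. Consequently, for a free loop \eqref{eq:plant} and an open dense set of triggers, either $\tau$ is constant or the direction map is a hyperbolic sector map.
\end{thm}

Openness follows from compactness, because a limit of closed orbit segments avoiding $\Os$ is such a segment for the limit parameter. For density, we first pass to a region of parameters where no new sink can appear. There we arrange, one cut at a time, that one side of every cut has an orbit that stays away from the cuts. A last, much smaller displacement then makes all returns to the cuts expanding.

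\subsection{Attracting cycles}

The count in the next proof is the analogue of Singer's bound for smooth maps \cite{singer}.

\begin{lem}\label{lem:sinks}
Every sink attracts a one-sided neighborhood of a cut. Every nonempty open set of parameters contains a product $U=\prod_iU_i$ of open intervals with disjoint closures with the following property. There is a set $\Os$, whose closure misses $\bigcup_i\cl U_i$, that for every $c\in U$ is a trap containing all attracting periodic closed orbits of $f_c$.
\end{lem}
\begin{proof}
Let $q$ belong to a sink with period word $w$, and let $Z$ be the largest open interval around $q$ whose points have the itinerary of $q$. One endpoint $z$ of $Z$ is not the repelling fixed point of $w$, so its images along this itinerary converge to the sink. If none of them were a cut, a neighborhood of $z$ would have the same itinerary, contradicting maximality. So an image of $Z$ is a one-sided neighborhood of a cut, and its points near that cut converge to the sink. In particular there are at most $2d$ sinks.

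Choose a parameter in the given open set with the largest number of sinks. Take a small trap $\Os$ around them, and a product $U$ around this parameter so small that $\cl\Os$ misses $\bigcup_i\cl U_i$. These sinks exist for every $c\in U$, so there are no others.

It remains to exclude, for $c\in U$, an attracting periodic closed orbit that meets $\bigcup_iU_i$. Take one with the smallest period. It visits each cut at most once per period, since otherwise it would split at that cut into two shorter periodic closed orbits, one of them attracting. Moving the visited cuts slightly makes the orbit regular. This is a new sink, a contradiction.
\end{proof}

We fix $U$ and $\Os$ for the rest of this section and the Appendix. Our task is to find a hyperbolic parameter in $U$.

\subsection{Tame sides}

\begin{defn}
A point is \emph{tame} if its orbit is regular and either enters $\Os$ or is eventually periodic. The left (right) side of $c_i$ is \emph{tame} if $g_i^-(c_i)$ (respectively $g_i^+(c_i)$) is tame.
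\end{defn}

A tame orbit keeps a positive distance from the cuts. Since the branches are fixed, it is unaffected by small changes of $c$.

\begin{rem}\label{rem:local}
If the orbit of a tame side does not enter $\Os$, it lands after some word $v$ on a repelling periodic point $q$. Let $w$ be the period word of $q$ taken twice. In a projective coordinate $t$ centered at $q$, we have $w(t)=\lambda t$ with $\lambda>1$. Fix a small $t_0>0$. Points close to the cut on the tame side follow $v$ and then repeat $w$ until $|t|\in[t_0,\lambda t_0)$. After the first step, this whole passage stays at a fixed positive distance from the cuts.
\end{rem}

A \emph{homterval} is an open interval all of whose points have regular orbits. These points share one itinerary. The next lemma is proved in the Appendix.

\begin{lem}\label{lem:wander}
Let $c\in U$ and let $J$ be a homterval. If every cut on which the intervals $f_c^n(J)$ accumulate has a tame side, then some point of $J$ enters $\Os$.
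\end{lem}

An interval \emph{reaches} a cut if the orbit of one of its points hits that cut. For open intervals, this is an open condition on $c$.

\begin{lem}\label{lem:dense}
Let $c\in U$. Suppose that every open interval has a point that enters $\Os$, or reaches a cut with a tame side. Then there is a finite union $\Pi$ of repelling regular periodic orbits such that the points whose orbits are regular and enter $\Os\cup\Pi$ are dense.
\end{lem}
\begin{proof}
By Remark~\ref{rem:local}, there are finitely many compact intervals $Z_j$ such that every interval either has a point that enters $\Os$, or has a subinterval that follows a word mapping it onto some $Z_j$. Apply this repeatedly to the $Z_j$ themselves. Starting from any of them, we arrive at a point that enters $\Os$ or at a cycle of such coverings. A cycle contains a regular periodic point, by the intermediate value theorem. Hence each $Z_j$ contains a tame point. Let $\Pi$ consist of the repelling orbits on which these finitely many points land.
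\end{proof}

\subsection{Making one side of every cut tame}

A \emph{box} is a product $T=\prod_iT_i\subseteq U$ in which each $T_i$ is an open interval (the cut is \emph{movable}) or a point (the cut is \emph{frozen}). We require each frozen cut to have a tame side whose orbit avoids $\bigcup_i\cl T_i$. A \emph{sub-box} is obtained by shrinking the open intervals. An interval $Y$ \emph{covers} an interval $Z$ \emph{over} $T$ if there are a word $u$ and a subinterval $Y'\subseteq Y$ such that $u(Y')=Z$ and $Y'$ follows $u$ for every $c\in T$. Covering is transitive.

\begin{defn}[Minimal pair]
Let $J$ be an open interval and $T$ a box. The pair $(J,T)$ is \emph{confined} if there is no $c\in T$ for which $J$ reaches a frozen cut or has a point that enters $\Os$. Let $S(J,T)$ be the set of indices of the cuts that $J$ reaches for some $c\in T$. A confined pair is \emph{minimal} if no confined pair $(J',T')$, with $T'$ a sub-box of $T$, has $S(J',T')\subsetneq S(J,T)$.
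\end{defn}

Let $(J,T)$ be minimal and $S=S(J,T)$. Orbits from $J$ never enter $T_i$ for a movable $i\notin S$, because $c_i$ could be placed at the first point of entry. Such cuts play no role, and we hold them at fixed positions. The set $S$ is nonempty: otherwise $J$ would be a homterval accumulating only on frozen cuts, contradicting Lemma~\ref{lem:wander}.

If $J$ reaches $c_i$ at some parameter, it covers a neighborhood of $c_i$ over a small sub-box around that parameter. By minimality, passing to a sub-box does not change $S$. After shrinking $T$ once for each $i\in S$, we may thus assume that $J$ covers every $T_i$, $i\in S$, over $T$. We then call the pair \emph{normalized}, and write $W=\bigcup_{i\in S}T_i$. Minimality now gives the following property.
\begin{enumerate}
\item[(M)] For every open interval $Y\subseteq W$ and every sub-box $T'$, the pair $(Y,T')$ is minimal and $S(Y,T')=S$.
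\end{enumerate}
Hence, for a residual set of $c\in T$, every open interval in $W$ reaches every cut indexed by $S$. We call these parameters \emph{connecting}.

The following result is the heart of the argument. It is proved in the Appendix.

\begin{prop}[Closing lemma]\label{prop:closing}
If $(J,T)$ is a minimal pair, then $J$ contains a tame point for some $c\in T$.
\end{prop}

\begin{prop}\label{prop:freeze}
There is $p\in U$ at which every cut has a tame side.
\end{prop}
\begin{proof}
Start from the box $U$. It suffices to show that, in any box $T$ with a movable cut, one more cut can be frozen. For that we need a parameter in $T$ at which a movable cut has a tame side, since the remaining intervals can then be shrunk.

\emph{Case 1: no sub-box of $T$ belongs to a confined pair.} For each open interval, the parameters at which it reaches a frozen cut or has a point entering $\Os$ are open and dense in $T$. By Baire's theorem, Lemma~\ref{lem:dense} applies to some $c\in T$. Let $c_i$ be movable. Take a point of $T_i$ to the left of $c_i$, closer to it than $\Os\cup\Pi$, whose regular orbit enters $\Os\cup\Pi$. Let $z$ be the point of this orbit closest to $c_i$ on the left. It is not periodic, so the rest of its orbit avoids $[z,c_i]$. Moving $c_i$ to $z$ makes its left side tame.

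\emph{Case 2: there is a confined pair.} Take a normalized minimal one, and call its box $T$ again. Restrict the cuts indexed by $S$ to the middle thirds of the $T_i$, and apply Prop.~\ref{prop:closing} successively to all the outer thirds, shrinking the box to preserve the tame points already found. We obtain a parameter $c$ and a finite union $E$ of eventually periodic regular orbits that meets $T_i$ on both sides of $c_i$, for each $i\in S$. Let $A_i=(a_i,b_i)$ be the component of $\PP\setminus E$ containing $c_i$, and let $A=\bigcup_{i\in S}A_i$. The points of $E$ remain tame wherever the cuts are placed in the $A_i$.

For $i\in S$, iterate the interval $g_i^-(A_i)$ until it meets $A$. Before that time it contains no cut, since each point of $A_i$ lies to the left of $c_i$ for some parameter, and $W$ reaches only cuts indexed by $S$. It does meet $A$, by (M). At that time it is contained in some $A_j$, or it contains a point of $E$.

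Suppose that the first alternative holds for every $i$. Following a cycle of indices gives a word that maps some $A_i$ into itself. By (P1), it has an attracting fixed point in $\cl A_i$. This is an attracting periodic closed orbit for the parameter $c_j=b_j$, $j\in S$, contradicting Lemma~\ref{lem:sinks}. So for some $i$ there is $z\in A_i$ such that the orbit of $g_i^-(z)$ lands in $E$ without meeting $A$ or any cut. Moving $c_i$ to $z$ makes its left side tame.
\end{proof}

\subsection{From tame sides to hyperbolicity}

We now use intervals whose endpoints never return to them, known as nice intervals \cite{martens}. The point is to choose the second endpoint so close to the first that the interval is mapped deep into the neighborhood of a tame orbit.

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Take $p$ from Prop.~\ref{prop:freeze}. Select a tame side of each $p_i$, and let $g_i$ be its branch. By Lemma~\ref{lem:wander}, every open interval reaches a cut or has a point entering $\Os$. So Lemma~\ref{lem:dense} gives a set $\Pi$, and tame points of $f_p$ are dense.

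\emph{Step 1: orbits that avoid the cuts.} Let $\varepsilon=\e^{-2\pi D}/4$. Let $\Lambda$ be the set of points whose $f_p$-orbits stay at distance at least $\rho$ from the cuts. For suitably small $r_0,\rho>0$:
\begin{enumerate}[(a)]
\item $\Lambda$ contains $\Os\cup\Pi$ and accumulates on each point of $\Pi$ from both sides;
\item for $r<r_0$, every interval of length $\varepsilon r$ in $B(p_i,r)$ contains a point $z$ with $g_i(z)\in\Lambda$.
\end{enumerate}
Indeed, near a repelling regular periodic point, use the coordinate $t$ of Remark~\ref{rem:local} and choose a finite $\varepsilon't_0$-dense set of tame points in $[-t_0,t_0]$. Their multiples by $\lambda^{-k}$, $k\ge0$, all belong to $\Lambda$ if $\rho$ is small. They are $\lambda\varepsilon'r$-dense in $[-r,r]$ for all $r\le t_0$. This proves (a). Pulling back by the fixed word $v$, with $\varepsilon'$ small, proves (b). If the orbit of the tame side enters $\Os$, then (b) is immediate.

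\emph{Step 2: the new cuts.} On the side of each $p_i$ opposite to the selected one, take a point very close to $p_i$ whose regular orbit enters $\Os\cup\Pi$. Among all points of these $d$ orbits, let $b_i^0$ be the closest to $p_i$ on that side. Let $n_i$ be the time it takes to enter $\Os\cup\Pi$. If a later point of the orbit of $b_i^0$ equals $b_j^0$, then $n_j<n_i$.

In order of increasing $n_i$, use (a) to replace $b_i^0$ by a point $b_i$, slightly closer to $p_i$, with $f_p^{n_i}(b_i)\in\Lambda$. Each replacement can be so small that the orbit of $f_p(b_i)$ misses the closed intervals between $p_j$ and $b_j$ for the indices already treated, and between $p_j$ and $b_j^0$ for the others. Let $A_i$ be the open interval between $p_i$ and $b_i$, and let $A=\bigcup_iA_i$. We may assume $b\in U$ and $|A_i|<\min(\rho,r_0/2)$.

The map $f_b$ equals $g_i$ on $A_i$ and agrees with $f_p$ outside $\cl A$. Let $F$ be its continuous extension from $\PP\setminus\cl A$ to $\PP\setminus A$. The $F$-orbits of the points of $\partial A$ never return to $\cl A$, and those of $\Lambda$ never meet it.

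\emph{Step 3: returns expand.} Let $x\in\cl A_i$. Suppose that the $F$-orbit of $g_i(x)$ first meets $\cl A$ after $n$ steps, in $\cl A_j$, and let $u$ be its word. Let $V_0=u^{-1}(A_j)$, with successive images $V_1,\dots,V_n=A_j$. By backward induction, $V_l$ misses $\cl A$ for $l<n$: otherwise it would contain a point of $\partial A$ whose $F$-orbit enters $A_j$. The $V_l$ thus have different entry times to $A$, so they are disjoint, and $V_0$ misses $\Lambda$.

The interval $g_i^{-1}(V_0)$ has $x$ in its closure. By (b) with $r=2|A_i|$, its length is at most $2\varepsilon|A_i|$. By (P4), the distortion of $u\circ g_i$ on it is at most $\e^{2\pi D}$. Therefore
\begin{equation}\label{eq:return}
|(u\circ g_i)'(x)|\ge\e^{-2\pi D}\frac{|A_j|}{2\varepsilon|A_i|}=2\,\frac{|A_j|}{|A_i|}.
\end{equation}

\emph{Step 4: all orbits expand.} Consider an infinite closed orbit of $f_b$ that avoids $\Os$. Suppose that it visits $\cl A$ infinitely often. Then it uses the branch $g_i$ at each visit, since after using the other branch at $b_i$ it could not return. By \eqref{eq:return}, the derivatives along it are unbounded.

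Otherwise the orbit ends in the compact set of points whose $F$-orbits avoid $A\cup\Os$. Extend $F$ over $A$ to a $C^2$ circle map. That compact set has no critical points, and its periodic points are repelling by (P1) and Lemma~\ref{lem:sinks}. By Theorem~\ref{thm:mane}, the derivatives are again unbounded.

By compactness, there is $N_0$ such that every closed orbit segment of length $N_0$ avoiding $\Os$ has an initial part whose derivative exceeds $2$ in modulus. Concatenating such parts gives Def.~\ref{def:hyp} for large $N$. Thus $f_b$ is hyperbolic. The statement on triggers follows from Prop.~\ref{prop:sector}.
\end{proof}

\section{Quantitative analysis: limit metrics and entropy}\label{sec:quant}

\subsection{Limit metrics}

A \emph{chaotic attractor} is a finite union $X$ of closed intervals that carries an ergodic invariant probability measure equivalent to Lebesgue measure on $X$, such that $f$ is transitive and sensitive to initial conditions on $X$, and the traffic starting in $X$ has positive behavioral entropy. A sink produces a stable periodic pattern, and we associate with it the uniform measure on its points.

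\begin{thm}\label{thm:metrics}
For a free loop \eqref{eq:plant} and an open dense set of triggers, either $\tau$ is constant or the following holds. There are $r\le4(\bar k-1)$ attractors, each a sink or a chaotic attractor, with measures $\mu_1,\dots,\mu_r$. For almost every $\m x_0\in\R^2$, the direction of $\m x_n$ converges to one of them, say the $j$-th, and
\begin{equation}\label{eq:avg}
\lim_{n\to\infty}\frac1n\sum_{l<n}\tau(\m x_l)=\int\tau\,\dd\mu_j,\qquad
\liminf_{n\to\infty}\tau(\m x_n)=\min\{kh\mid\mu_j(\tau=kh)>0\}.
\end{equation}
\end{thm}
\begin{proof}
By Theorem~\ref{thm:main}, we may assume that $f$ is hyperbolic with trap $\Os$. On each component of $\Os$, replace $f$ by the doubling map of that component. An iterate of the resulting map is expanding, so Theorem~\ref{thm:ly} applies after the circle is cut open. Each of its ergodic measures gives $\Os$ mass one or zero, and those of the second kind are $f$-invariant. Thus almost every orbit of $f$ converges to a sink or enters the support $X$ of one of finitely many such measures. Birkhoff's theorem gives \eqref{eq:avg}, since preimages of null sets are null.

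Ergodicity gives an orbit that is dense in $X$. On $X$ we have $|(f^n)'|\ge C\lambda^n$ with $\lambda>1$. Take an iterate with slope greater than $3$. An interval in $X$ that contains at most one of its discontinuities has a piece whose image is at least $3/2$ times as long. So every interval has an image of a definite length, which proves sensitivity. On the points of $X$ with given first $n$ inter-sample times, $f^n$ is a single injective projective map. These points therefore have measure at most $\pi/(C\lambda^n)$, and the entropy is at least $\log\lambda$.

Finally, the interior of $X$ contains a cut. Otherwise its components would be homtervals with exponentially growing images. Together with Lemma~\ref{lem:sinks}, this shows that each attractor attracts almost every point of a one-sided neighborhood of a cut. Hence $r\le2d\le4(\bar k-1)$.
\end{proof}

Each attractor attracts a set of positive measure. So the essential infimum of the average inter-sample time over initial states is $\min_j\int\tau\,\dd\mu_j$. For these triggers, the theorem also supplies, on each chaotic attractor, the ergodicity that is tested statistically in \cite{gleizer2}. The last paragraph of the proof tells where to simulate: typical states sufficiently close to the two sides of the cuts reveal all attractors.

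\subsection{Behavioral entropy}

The next result concerns all initial states. It shows that aperiodic traffic in a loop of zero entropy is exceptional.

\begin{thm}\label{thm:entropy}
For a free loop \eqref{eq:plant} and an open dense set of triggers, either the behavioral entropy is positive, or there are finitely many periodic patterns such that the traffic from every initial state eventually coincides with one of them.
\end{thm}
\begin{proof}
By Prop.~\ref{prop:sector}, it suffices to treat sector maps. Let $H_1$ be the open set of hyperbolic parameters at which all points $g_i^\pm(c_i)$ have regular orbits converging to sinks. Let $H_2$ be the interior of the set of hyperbolic parameters with a chaotic attractor. The entropy is positive on $H_2$.

We claim that $H_1\cup H_2$ is dense. In an open set of hyperbolic parameters that misses $H_2$, parameters without chaotic attractors are dense. At such a parameter, almost every point converges to a sink. Moving one cut as in Case 1 of Prop.~\ref{prop:freeze} makes a prescribed point $g_i^\pm(c_i)$ converge regularly to a sink, and this is an open condition. After $2d$ such steps we arrive in $H_1$.

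Let $c\in H_1$, with a trap $\Os$. Let $Z$ be the finite set consisting of $\partial\Os$, the cuts, and the points outside $\Os$ on the orbits of the $g_i^\pm(c_i)$. The image of a component of $\PP\setminus(Z\cup\Os)$ has its endpoints in $Z\cup\Os$, so it contains every component that it meets. This defines a finite graph on the components. Every finite path is realized by an orbit, and every orbit enters $\Os$ or traces an infinite path.

At most $n|Z|$ paths with $n$ vertices have the same labels, because the points realizing them are separated by the preimages of $Z$ under $n$ fixed projective maps. If a strongly connected component of the graph contains two different simple cycles, the number of paths grows exponentially, and the entropy is positive. Otherwise every infinite path ends in one of finitely many cycles.
\end{proof}

\section{Examples}\label{sec:examples}

\begin{example}\label{ex:bench}
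Consider the plant of \cite{tabuada,gleizer2},
\[
\m A=\begin{bmatrix}0&1\\-2&3\end{bmatrix},\qquad \m B=\begin{bmatrix}0\\1\end{bmatrix},\qquad \m K=\begin{bmatrix}0&-\gamma\end{bmatrix},
\]
with rational $h>0$ and rational $\gamma\notin\{0,1\}$. The PETC cases of \cite{gleizer2} have $h=0.05$ and $\gamma\in\{5,6\}$. We show that this loop is free for every $\bar k$.

With $z=\e^h$, diagonalizing $\m A$ gives
\[
\m M_k=z^{2k}\m v_2\m l_2+z^k\m v_1\m l_1-\begin{bmatrix}0&\gamma/2\\0&0\end{bmatrix},
\]
where $\m v_1=[1\ \ 1]\tran$, $\m v_2=[1\ \ 2]\tran$, $\m l_1=[2\ \ \gamma-1]$ and $\m l_2=[-1\ \ 1-\gamma/2]$. Since $z$ is transcendental and the coefficients are rational, we may treat $z$ as a variable and let $z\to\infty$.

The determinant of $\m M_k$ has leading term $z^{3k}$, so it is nonzero. Since $\m l_2\m v_2=1-\gamma\ne0$, the leading coefficient of any nonempty product has rank one and nonzero trace. Hence the product has distinct eigenvalues. Since $\m l_1\m v_2=2\gamma\ne0$, the angle between the lines through $\m M_{k_n}\cdots\m M_{k_1}\m v_2$ and $\m v_2$ has exact order $z^{-k_n}$. Proportional products therefore have the same last index. Cancelling it and repeating shows that their index sequences agree, because no nonempty product is scalar.

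Now consider the weighted relative-error rule that samples at the $k$-th check when
\[
|\m\xi-\m x|^2>\m\xi\tran\m W_k\m\xi ,
\]
where $\m x$ is the last sample. The choice $\m W_k=\sigma^2\m I$ is the rule of \cite{tabuada}. The map $\m W_k\mapsto\m N_k$ is an affine bijection of symmetric matrices. Thus, for every $\sigma$, there are weights arbitrarily close to $\sigma^2\m I$ for which the conclusions of Theorems~\ref{thm:main}--\ref{thm:entropy} hold. One may also require $\m W_k\prec\sigma^2\m I$, so that from any sample the new rule fires no later than the original one.
\end{example}

\begin{prop}\label{prop:free}
For any $h$, $\bar k$ and number of inputs, the loop \eqref{eq:plant} is free for a residual set of $(\m A,\m B,\m K)$ of full Lebesgue measure.
\end{prop}
\begin{proof}
Each of the countably many ways in which Def.~\ref{def:free} can fail is the vanishing of a real-analytic function of $(\m A,\m B,\m K)$. None of these functions vanishes identically, by Example~\ref{ex:bench} with time rescaled and unused inputs added. Their zero sets are thus null and nowhere dense.
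\end{proof}

\begin{example}\label{ex:nonfree}
Some condition on the loop is necessary. Take $\m A=\m0$, $\m B=\m I$, $\m K=-\diag(1/4,7/8)$, $h=1$ and $\bar k=2$. Then $\m M_1=\diag(3/4,1/8)$ and $\m M_2=\diag(1/2,-3/4)$ commute. For $\m N_1=\diag(-1,1)$, the slope $s$ of the state is multiplied by $1/6$ when $|s|>1$, and by $-3/2$ otherwise. For this and every nearby trigger, $\log|s|$ stays bounded along each orbit off the axes. The derivatives along these orbits are bounded above and away from zero, so no nearby trigger is hyperbolic. Their traffic is never eventually periodic, since $6^a\ne(3/2)^b$ for $(a,b)\ne(0,0)$.
\end{example}

\section{DISCUSSION AND CONCLUSIONS}\label{sec:conc}

For almost every planar plant and gain, an arbitrarily small adjustment of any quadratic PETC trigger gives traffic with finitely many observable regimes, each periodic or ergodically chaotic. This structure persists under further small changes of the trigger, although the number of chaotic attractors and their averages may change. Stability of the origin was not used. Theorem~\ref{thm:main} also applies to planar region-based self-triggered control \cite{rajan2} and to planar linear systems switched by sectors, whenever their matrices are free.

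The results have three main limitations. First, genericity is topological: we have not shown that the remaining triggers have measure zero. Second, the proof moves the cuts independently. It therefore does not decide the one-parameter family $\m W_k=\sigma^2\m I$, nor any particular trigger. Third, it relies on the order of the circle and on a finite set of branches, so it does not cover higher-order plants, continuous ETC or disturbances. Whether the dichotomy holds for almost every $\sigma$ in the relative-error rule seems the most natural next question.

\begin{thebibliography}{99}\small
\bibitem{tabuada} P.~Tabuada, ``Event-triggered real-time scheduling of stabilizing control tasks,'' \emph{IEEE Trans. Autom. Control}, vol.~52, 2007.
\bibitem{heemels} W.~P.~M.~H. Heemels, M.~C.~F. Donkers, and A.~R. Teel, ``Periodic event-triggered control for linear systems,'' \emph{IEEE Trans. Autom. Control}, vol.~58, 2013.
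\bibitem{velasco} M.~Velasco, P.~Mart\'i, and E.~Bini, ``Equilibrium sampling interval sequences for event-driven controllers,'' in \emph{Proc. European Control Conf.}, 2009.
\bibitem{postoyan} R.~Postoyan, R.~G. Sanfelice, and W.~P.~M.~H. Heemels, ``Explaining the `mystery' of periodicity in inter-transmission times in two-dimensional event-triggered controlled systems,'' \emph{IEEE Trans. Autom. Control}, vol.~68, 2023.
\bibitem{rajan1} A.~Rajan and P.~Tallapragada, ``Asymptotic behavior of inter-event times in planar systems under event-triggered control,'' arXiv:2201.02090.
\bibitem{rajan2} A.~Rajan and P.~Tallapragada, ``Analysis of inter-event times in linear systems under region-based self-triggered control,'' arXiv:2212.14273.
\bibitem{kolarijani} A.~S. Kolarijani and M.~Mazo Jr., ``A formal traffic characterization of LTI event-triggered control systems,'' arXiv:1503.05816.
\bibitem{chen} T.~Chen, H.~Wang, and W.~Hu, ``Traffic characterization of event-triggered control systems: A geometric-algebraic perspective,'' arXiv:2606.00492.
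\bibitem{gleizer1} G.~de A.~Gleizer and M.~Mazo Jr., ``Computing the sampling performance of event-triggered control,'' in \emph{Proc. HSCC}, 2021.
\bibitem{gleizer2} G.~de A.~Gleizer and M.~Mazo Jr., ``Chaos and order in event-triggered control,'' \emph{IEEE Trans. Autom. Control}, vol.~68, pp.~6541--6556, 2023; arXiv:2201.04462.
\bibitem{bpp} P.~Brand\~ao, J.~Palis, and V.~Pinheiro, ``On the finiteness of attractors for piecewise $C^2$ maps of the interval,'' arXiv:1506.00276.
\bibitem{gs} J.~Graczyk and G.~\'Swi\c{a}tek, ``Generic hyperbolicity in the logistic family,'' \emph{Ann. of Math.}, vol.~146, 1997.
\bibitem{lyubich} M.~Lyubich, ``Dynamics of quadratic polynomials, I--II,'' \emph{Acta Math.}, vol.~178, 1997.
\bibitem{kss} O.~Kozlovski, W.~Shen, and S.~van Strien, ``Density of hyperbolicity in dimension one,'' \emph{Ann. of Math.}, vol.~166, 2007.
\bibitem{npr} A.~Nogueira, B.~Pires, and R.~A. Rosales, ``Asymptotically periodic piecewise contractions of the interval,'' \emph{Nonlinearity}, vol.~27, 2014.
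\bibitem{jl} S.~Jain and C.~Liverani, ``Piecewise contractions,'' arXiv:2404.02371.
\bibitem{dss} K.~Drach, L.~Staresinic, and S.~van Strien, ``Density of stable interval translation maps,'' arXiv:2411.14312; see also arXiv:2605.00186.
\bibitem{lothaire} M.~Lothaire, \emph{Combinatorics on Words}. Addison-Wesley, 1983.
\bibitem{mane} R.~Ma\~n\'e, ``Hyperbolicity, sinks and measure in one dimensional dynamics,'' \emph{Comm. Math. Phys.}, vol.~100, 1985; erratum, vol.~112, 1987.
\bibitem{dmvs} W.~de Melo and S.~van Strien, \emph{One-Dimensional Dynamics}. Springer, 1993.
\bibitem{lasota} A.~Lasota and J.~A. Yorke, ``On the existence of invariant measures for piecewise monotonic transformations,'' \emph{Trans. Amer. Math. Soc.}, vol.~186, 1973.
\bibitem{li} T.-Y. Li and J.~A. Yorke, ``Ergodic transformations from an interval into itself,'' \emph{Trans. Amer. Math. Soc.}, vol.~235, 1978.
\bibitem{bg} A.~Boyarsky and P.~G\'ora, \emph{Laws of Chaos}. Birkh\"auser, 1997.
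\bibitem{singer} D.~Singer, ``Stable orbits and bifurcation of maps of the interval,'' \emph{SIAM J. Appl. Math.}, vol.~35, 1978.
\bibitem{martens} M.~Martens, ``Distortion results and invariant Cantor sets of unimodal maps,'' \emph{Ergodic Theory Dynam. Systems}, vol.~14, 1994.
\bibitem{bosh} M.~Boshernitzan, ``A condition for minimal interval exchange maps to be uniquely ergodic,'' \emph{Duke Math. J.}, vol.~52, 1985.
\end{thebibliography}

\appendix
\section{APPENDIX}

\subsection{Proof of Lemma~\ref{lem:wander}}

Suppose that no point of $J$ enters $\Os$. We enlarge $J$ as in the classical argument of Denjoy and Schwartz \cite{dmvs}, and then move the cuts to create a new attracting cycle.

\emph{Step 1: reductions.} The itinerary of $J$ is not eventually periodic. Otherwise the period word would keep the iterates of a point inside one arc, so it would not be an irrational rotation. By (P1), points of $J$ would converge to an attracting periodic closed orbit, which lies in $\Os$. It follows that the maximal homtervals $H_n\supseteq f_c^n(J)$ have different itineraries and are disjoint.

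If the intervals $f_c^n(J)$ approach a cut from one side only, discard finitely many of them and move that cut slightly to the other side. This preserves the tame sides of the other cuts. We redefine the $H_n$ for the new parameter. Every cut is now either not approached, or approached from both sides. For a cut of the second kind, select a tame side. Its orbit does not enter $\Os$, so Remark~\ref{rem:local} applies.

Below, ``near a cut'' means within a fixed small distance of it. Let $H_n$ be near $c_i$ on the selected side, and let $v(H_n)=(\alpha,\beta)$, $0\le\alpha<\beta$, in the coordinate $|t|$. At the end of the passage in Remark~\ref{rem:local}, its image has length at least a constant times $(\beta-\alpha)/\beta$, and it lies in some $H_{n'}$. Different $n$ give different $n'$, because the passage stays away from the cuts. Since $\sum|H_{n'}|\le\pi$, the ratios $(\beta-\alpha)/\beta$ are summable. Therefore
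\begin{equation}\label{eq:sum}
\sum\frac{|H_n|}{\dist(H_n,c_i)}<\infty,
\end{equation}
where the sum runs over all large $n$ of this kind.

\emph{Step 2: tubes.} Replace $J$ by $H_{n_0}$ with $n_0$ large. Then $J$ is maximal, its images $J_n$ are uniformly short, and the sums \eqref{eq:sum} for the $J_n$ are as small as we wish. Let $C=\e^{2\pi D}$. For $\theta\in[0,1]$, extend $\cl J$ by $\theta|J|/(2C)$ at both ends. Let the \emph{tubes} $V_n(\theta)$ be the images of this interval under the branches of the itinerary of $J$. By induction and (P4), $|V_n(1)|\le2|J_n|$, and all these compositions have distortion at most $C$ on $V_0(1)$.

Near an approached cut $c_i$, call a tube \emph{inner} if $J_n$ lies on the selected side, and \emph{outer} otherwise. By \eqref{eq:sum}, inner tubes do not touch $c_i$. Moreover, the set $Y_i$ of distances from $c_i$ to points of the inner tubes $V_n(1)$ has $\int_{Y_i}\dd y/y$ as small as we wish.

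Let $e_i(\theta)\ge0$ be the largest distance by which an outer tube $V_n(\theta)$ extends beyond $c_i$. If positive, it is attained, since the lengths tend to zero. The distortion bound gives
\[
e_i(\theta')\ge e_i(\theta)\bigl(1+(\theta'-\theta)/C\bigr)\qquad\text{for }\theta<\theta'\le1 .
\]
Thus $\log e_i$ increases at rate at least $1/(2C)$ where it is finite. The set of $\theta$ with $e_i(\theta)\in Y_i$ has measure at most $2C\int_{Y_i}\dd y/y$. Fix $\theta>0$ outside all these sets.

\emph{Step 3: an attracting cycle.} Some $e_i(\theta)$ is positive, since otherwise the interior of $V_0(\theta)$ would be a homterval larger than $J$. For each such $i$, move $c_i$ by $e_i(\theta)$ to the selected side, obtaining $c'\in U$. Let $Z_i$ be the open interval between $c_i$ and $c_i'$. It lies in an outer tube $V_{l(i)}(\theta)$.

No outer tube extends beyond $c_i'$, and no inner tube contains $c_i'$. So every tube $V_n(\theta)$ lies in the closure of its prescribed arc for $c'$, or inside some $Z_j$. The latter happens for infinitely many $n$, since the cuts are approached from both sides. Hence closed orbits of $f_{c'}$ carry each $V_{l(i)}(\theta)$, along a single word, into some $Z_j\subseteq V_{l(j)}(\theta)$. A cycle of indices gives a word that maps some $Z_i$ into itself. By (P1), there is an attracting periodic closed orbit through $\cl Z_i\subset U_i$. This contradicts Lemma~\ref{lem:sinks}. \qed

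\subsection{Proof of Proposition~\ref{prop:closing}}

Normalize the pair, and suppose that the conclusion fails. Since $J$ covers the components of $W$, we have:
\begin{enumerate}
\item[(N)] For no $c\in T$ does a point of $W$ have an eventually periodic regular orbit. In particular, a nonempty word followed by a point of $W$ does not fix that point.
\end{enumerate}
By (M), we may replace $(J,T)$ by $(Y,T')$, with $Y\subseteq W$ and $T'$ a sub-box, and normalize again. This preserves (N). From now on, all indices of cuts belong to $S$. Orbits from $W$ hit no other cuts.

We first show that the dynamics on $W$ is close to isometric. We then choose $c$ so that it preserves only one notion of length, up to scale. This will force different words to commute.

\subsubsection*{Bounded words}

Call $(c,x)\in T\times W$ \emph{typical} if $c$ is connecting and the orbit $\{x_n\}$ of $x$ is regular and accumulates on each $c_i$ from both sides. Typical pairs are residual. Indeed, avoiding the cuts for $n$ steps is an open dense condition, and by (M) so is visiting $(c_i,c_i+1/n)$ or $(c_i-1/n,c_i)$.

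Given a typical pair, let $G_n$ be the composition of the first $n$ branches of the orbit, so that $G_n(x)=x_n$. Choose $x_{a_i}<c_i<x_{b_i}$ in $T_i$, and set $W_i'=(x_{a_i},x_{b_i})$ and $W'=\bigcup_iW_i'$. Let $I\subseteq W$ be an open interval around $x$ such that $G_{a_i}(I)$ and $G_{b_i}(I)$ lie in $T_i$ for all $i$.

\begin{lem}\label{lem:graphs}
The graphs of the $G_n$ over $I$ are pairwise disjoint. There is a continuous curve $c(s)\in T$, $s\in I$, with $c(x)=c$, such that $s$ has under $f_{c(s)}$ the itinerary that $x$ has under $f_c$. It is given by $c_i(s)=\lim G_n(s)$ as $x_n\uparrow c_i$.
\end{lem}
\begin{proof}
The $x_n$ are distinct, by (N). Suppose that two of $G_0,\dots,G_N$ agree somewhere in $I$, where $N\ge a_i,b_i$. Move from $x$ to the first such point $s$. Before $s$, the points $G_0(s'),\dots,G_N(s')$ keep their cyclic order. Place the $i$-th cut midway between the two of them that were adjacent to $c_i$. It moves continuously in $T_i$. With these cuts, $s'$ follows the first $N$ arcs of the itinerary of $x$, because its iterates cannot touch any cut.

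At $s$, let $m$ be the least index with $G_m(s)=G_n(s)$ for some $n<m$. The points $G_0(s),\dots,G_{m-1}(s)$ are distinct and lie in the closures of their arcs. At most one lies on each cut indexed by $S$, so small displacements of these cuts put them on the correct sides. None lies on another cut, because $s\in W$. Then $s$ has an eventually periodic regular orbit, contradicting (N).

The limit defining $c_i(s)$ is therefore monotone. By (P3), it is projective or constant, and hence continuous. It strictly separates the graphs on the two sides of $c_i$, since the orbit accumulates from both sides. By continuity, $s$ has the stated itinerary.
\end{proof}

\begin{lem}\label{lem:compact}
After replacing the pair, we may assume that there is a compact set $\Ks\subset\PGL$ containing every word $u$ that is followed, for some $c\in T$, by a point $y\in W$ with $u(y)\in W$.
\end{lem}
\begin{proof}
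For a typical pair, $x_n\in W_i'$ implies $G_n(I)\subseteq T_i$. By (P3), there is an integer $m$ such that $|G_n'(x)|\le m$ whenever $x_n$ is at distance less than $1/m$ from some $c_i$. For fixed $m$, this condition, imposed on all orbit segments that have not previously hit a cut, defines a closed subset of $T\times W$. By Baire's theorem, one of these sets contains an open product $T'\times Y$. Pass to the pair $(Y,T')$ and normalize it with $|T_i|<1/m$. Since finitely many words cover the new $W$ from $Y$, the derivatives $|u'(y)|$ in the statement are now uniformly bounded above.

Take a new typical pair, and consider the times $n$ with $x_n\in W'$. If $G_n'(x)$ tended to zero along a subsequence of these times, it would do so along all of them, by the upper bound. Then $c(s)$ would be constant, and $I$ would be a homterval of $f_c$. This is impossible, because $c$ is connecting. By (P3), these $G_n$ form a relatively compact set. Repeat the Baire argument, with $|G_n'(x)|$ replaced by the norm of a matrix of determinant $\pm1$ representing $G_n$.
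\end{proof}

Fix $L\ge1$ such that $1/L\le|u'|\le L$ and $|u''|\le L$ on $\PP$ for all $u\in\Ks$. We will often use the following consequence, for small $\rho$.
\begin{enumerate}
\item[(T)] If $y\in W$ follows a word while keeping distance at least $\rho$ from the $c_i$, then every point of $W\cap B(y,\rho/L)$ follows that word.
\end{enumerate}
Indeed, the nearest point that fails to follow it hits some $c_i$ after a prefix of the word. That prefix belongs to $\Ks$, so this point is at distance at least $\rho/L$ from $y$.

\subsubsection*{Steering intervals to the cuts}

Fix a sub-box $T^\circ$ whose intervals have closures inside those of $T$. A \emph{cube} of size $\delta$ is a product $Q=\prod_{i\in S}Q_i$ of open intervals $Q_i\subseteq T_i^\circ$ of length $\delta$. We want an interval of length $\delta$ to cover a definite fraction of each $Q_i$. The only obstacle is a slow drift toward a cut.

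\begin{defn}[Funnel]
An \emph{$\eta$-funnel} on the left side of cut $j$ in a cube $Q$ of size $\delta$ is a word $w$ such that: $w$ begins with the arc to the left of $c_j$; the image of $Q_j$ under each nonempty proper prefix avoids $\bigcup_iQ_i$ and lies in the next arc of $w$; and $0<w(y)-y<\eta\delta$ on $Q_j$. Funnels on the right are defined symmetrically.
\end{defn}

\begin{lem}\label{lem:steer}
For each $\eta\in(0,1)$ there is $\kappa>0$ such that the following holds for all small $\delta$. Let $Q$ be a cube of size $\delta$, and let $Y\subseteq\bigcup_iT_i^\circ$ be an open interval of length $\delta$. Let $\Phi$ be a set of sides of cuts such that no subcube of size at least $\kappa\delta$ has an $\eta$-funnel on a side outside $\Phi$. Then there is a subcube $Q'$ of size $\kappa\delta$ over which:
\begin{enumerate}[(i)]
\item if $\Phi=\emptyset$, $Y$ covers every $Q_i'$;
\item if $\Phi\ne\emptyset$, $Y$ covers an interval of length $\kappa\delta$ in some $Q_j$, lying on a side of $Q_j'$ that belongs to $\Phi$.
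\end{enumerate}
\end{lem}
\begin{proof}
We enlarge a set $S'$, initially empty, such that $Y$ covers $Q_i$ over the current cube for all $i\in S'$. Each step shrinks the cube by a factor depending only on $\eta$ and $L$, and either adds an index or proves (ii). Reaching $S'=S$ proves (i). It also proves (ii), after passing to the middle thirds. In describing one step, we write $Q$ and $\delta$ for the current cube and its size. If necessary, we start from a subinterval of $Y$ of length $\delta$.

Let $o$ be the center of $Q$ and $C_i=B(o_i,\delta/4)$. By (M), for some $c$ within $\delta/100$ of $o$, an orbit from the middle half of $Y$ hits a cut with index outside $S'$. Stop this orbit when it first enters some $C_j$ with $j\notin S'$. Start it at its last earlier visit to some $C_i$ with $i\in S'$, if there is one. We obtain $y_0,\dots,y_n$ such that $y_n\in C_j$, the intermediate points avoid all the $C_i$, and $Y$ covers $B(y_0,\delta/4)$ over $Q$.

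Set $c^*=o$, with one exception: if $y_0\in C_i$ with $i\in S'$, put $c_i^*=o_i+\delta/8$ when $y_0<c_i$, and $c_i^*=o_i-\delta/8$ otherwise. The segment is an orbit for $c^*$, and $y_0,\dots,y_{n-1}$ keep distance at least $\delta/10$ from its cuts. Let $\rho=\delta/(100L)$ and $\zeta=\eta/(2000L^2)$. Let $\Delta$ be the minimum of $\rho$ and the distances $|y_n-y_k|$, $k<n$.

\emph{Case $\Delta\ge\zeta\delta$.} Take the cube of size $\Delta/(4L^2)$ whose center is $c^*$ with the $j$-th coordinate replaced by $y_n$. For cuts in this cube, $y_0,\dots,y_{n-1}$ stay in their arcs, at distance at least $\Delta/2$ from the cuts. By (T), $B(y_0,\Delta/(2L))$ follows their word. Its image contains $B(y_n,\Delta/(2L^2))$, so we can add $j$ to $S'$.

\emph{Case $\Delta<\zeta\delta$.} Let $y_k$, $k<n$, be the last point at distance less than $\rho$ from $y_n$. Suppose that it lies to the left of $C_j$; the other case is symmetric. Let $w$ be the word from time $k$ to time $n$. By (T), $B(y_k,\rho)$ follows $w$ for $c^*$. By (N), $w(y)>y$ on this interval. In particular $w(y_n)>w(y_k)$, so $w$ is increasing. No earlier point $y_l$ lies in $(y_k,y_n)$, since then $y_{l+n-k}=w(y_l)$ would lie in $C_j$ before time $n$. Hence $y_n-y_k=\Delta$.

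Take the cube $Q''$ of size $\delta''=\rho/(4L)$ whose center is $c^*$ with the $j$-th coordinate replaced by $y_k$. Suppose that a nonempty proper prefix $v$ of $w$ maps a point of $Q_j''$ into some $Q_i''$. Then $v\in\Ks$, so $v(y_k)$ is within $\rho/4$ of the center of $Q_i''$. This is impossible for $i\ne j$ by the choice of $c^*$, and for $i=j$ by the choice of $k$. Moreover, adding the Taylor expansions of the positive function $w(y)-y$ at $y_k+t$ and $y_k-t$ gives
\[
0<w(y_k+t)-(y_k+t)\le2\Delta+Lt^2<\eta\delta''\qquad\text{for }|t|\le\delta''/2,
\]
when $\delta$ is small. So $w$ is an $\eta$-funnel in $Q''$, and its side belongs to $\Phi$. By (T), $Y$ covers $B(y_n,\rho/L)$ over the cube of size $\delta/40$ centered at $c^*$. This interval lies in $Q_j$, to the left of the $j$-th interval of that cube, which proves (ii).
\end{proof}

\begin{lem}\label{lem:nofunnel}
There is $\eta_0>0$ such that no cube of size less than $\eta_0$ has an $\eta_0$-funnel.
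\end{lem}
\begin{proof}
Let $r$ be the largest integer such that, for every $\eta>0$, some cube of size less than $\eta$ has $\eta$-funnels on $r$ different sides. Suppose that $r\ge1$. Fix $\eta_0\in(0,1)$ for which this is impossible with $r+1$ sides. Take a cube $Q$ of size less than $\eta$ with $\eta$-funnels on a set $\Phi$ of $r$ sides, where $\eta\ll\eta_0$. All subcubes below have relative size bounded below independently of $\eta$. For small $\eta$, they have $\eta_0$-funnels on $\Phi$, and hence on no other side. So Lemma~\ref{lem:steer}(ii) applies to them with $\eta_0$.

We describe left funnels; right funnels are symmetric. If cut $j$ has the funnel $w_j$, then a point of $Q_j$ to the left of $c_j$ repeats $w_j$ until it hits the cut or enters the \emph{outlet} $(c_j,w_j(c_j))$.

\emph{Step 1: linking the outlets.} We construct a subcube over which each outlet follows a fixed word $u_j$ of one of two types:
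\begin{enumerate}[(a)]
\item $u_j$ moves each point of the outlet to the left, within $Q_j$;
\item $u_j$ maps the outlet into $Q_{j'}$, $j'\ne j$, on a side of $c_{j'}$ that belongs to $\Phi$.
\end{enumerate}
We stop as soon as type (a) occurs. If some cut has funnels on both sides, the right funnel is of type (a). So assume that each cut has at most one.

Apply Lemma~\ref{lem:steer}(ii) to the middle thirds of the current cube, with $Y$ the right third of its $j$-th interval. We obtain a cube $Q'$, an interval $Y'\subseteq Y$ of comparable length, and a word $u$ that $Y'$ follows over $Q'$ into a funnel. Now relocate cut $j$ to the middle half of $Y'$, and shrink to a cube. For small $\eta$, the outlet lies in $Y'$.

The relocation can invalidate $u$ on the outlet only if a nonempty proper prefix $v$ sends some $y\in Y'$ between $Q_j'$ and $y$. In that case take the first such $v$. Since $v(Y')$ avoids $Q_j'$ and $v$ has no fixed point in $Y'$, the same holds for every $y\in Y'$. Thus $u_j=v$ is of type (a). Otherwise take $u_j=u$, which is of type (a) or (b). Links already constructed persist in subcubes.

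We obtain a cycle $j_1\to\dots\to j_m\to j_1$ of distinct cuts, with $m=1$ for type (a). An orbit from one of these outlets alternates the words $u_j$ with powers of the funnels, and visits the outlets cyclically unless it hits a cut.

\emph{Step 2: slopes.} Let $Z_j$ be the generator of a one-parameter group of projective maps containing $w_j$. It has no zero in $Q_j$. Normalize it so that its flow crosses each interval $[y,w_j(y)]$ in unit time. In the corresponding time coordinate, $w_j$ is a unit translation.

Consider the absolute slope of $u_j$ between the time coordinates of $Z_j$ and $Z_{j'}$. It is the absolute ratio of $Z_j$ to the pullback of $Z_{j'}$. A nonzero projective vector field has at most two zeros, so this slope equals one identically or at no more than four points. Shrinking the cube by a bounded factor, we may assume that each slope is identically one, less than one, or greater than one on a compact interval containing all positions of the outlet.

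Suppose that $m\ge2$ and the slope of some $u_j$ is less than one. The image of the closed outlet then has time length less than one. The current interval for $c_{j'}$ has time length greater than one, for small $\eta$. So we can place $c_{j'}$ outside all integer translates of that image, and this is an open condition on $c$. An interval in the outlet then fails to reach $c_{j'}$ over a sub-box, contradicting (M).

Hence $m=1$, or all slopes are at least one. If some slope were not identically one, the derivatives along a regular orbit through the outlets would tend to $0$ or $\infty$, contradicting Lemma~\ref{lem:compact}. So each $u_j$ carries $Z_j$ to $\pm Z_{j'}$, which gives $u_jw_ju_j^{-1}=w_{j'}^{\pm1}$. The square of $u_{j_m}\circ\dots\circ u_{j_1}$ therefore commutes with $w_{j_1}$. These two words begin on opposite sides of $c_{j_1}$, with different labels. This contradicts (P2).
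\end{proof}

\subsubsection*{Invariant lengths}

By Lemma~\ref{lem:nofunnel}, part (i) of Lemma~\ref{lem:steer} applies in all small cubes. Given such a cube, start from its middle thirds and apply that lemma $2|S|$ times, taking $Y$ in each outer third in turn. We obtain a constant $\kappa_1>0$ and a nonempty open subset of the cube on which the following holds, with $\delta$ the size of the original cube.
\begin{enumerate}
\item[(B)] For all $i,j$, each of $(c_i-\delta,c_i)$ and $(c_i,c_i+\delta)$ has a subinterval that follows a word mapping it onto $B(c_j,\kappa_1\delta)$.
\end{enumerate}
Thus a residual set of $c\in T^\circ$ satisfies (B) for arbitrarily small $\delta$. Fix a typical pair $(c,x)$ with such a $c$, together with $G_n$, $W'$ and $I$. Property (B) plays the role of Boshernitzan's condition for interval exchanges \cite{bosh}.

An \emph{invariant length} is a finite nonatomic measure $\nu$ on $W'$ such that $\nu(u(Y))=\nu(Y)$ whenever an interval $Y\subseteq W'$ follows $u$ and $u(Y)\subseteq W'$.

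\begin{lem}\label{lem:unique}
Any two nonzero invariant lengths are proportional.
\end{lem}
\begin{proof}
Take a small $\delta$ satisfying (B), and let $\beta=\max_j\nu(B(c_j,\kappa_1\delta))$. By (B), each one-sided $\delta$-neighborhood of a cut has measure at least $\beta$. Iterate an open interval $Y\subseteq W'$ until it first contains a cut. The corresponding word belongs to $\Ks$. If $|Y|=2L\delta$, the image contains a one-sided $\delta$-neighborhood, so $\nu(Y)\ge\beta$. If $|Y|=\kappa_1\delta/L$, the image lies in some $B(c_j,\kappa_1\delta)$, so $\nu(Y)\le\beta$. Subdividing two arbitrary intervals $Y_1,Y_2\subseteq W'$ and letting $\delta\to0$ gives
\[
\frac{\nu(Y_1)}{|Y_1|}\le\frac{2L^2}{\kappa_1}\,\frac{\nu(Y_2)}{|Y_2|}.
\]
So every nonzero invariant length has a density bounded above and away from zero. Given two of them, take the largest $\theta$ with $\nu-\theta\nu'\ge0$. This difference is an invariant length. If it were nonzero, $\theta$ could be increased.
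\end{proof}

It remains to produce invariant lengths from the graphs of Lemma~\ref{lem:graphs}. If a point $y$ follows a word $u$ with $u(y)=x_n$, set $\Psi(y)=u^{-1}\circ G_n$. This does not depend on the choice of $u$, because the $x_n$ are distinct. We have $\Psi(y)(x)=y$, $\Psi(x_n)=G_n$, and
\begin{equation}\label{eq:equiv}
\Psi(v(y))=v\circ\Psi(y)\qquad\text{whenever $y$ follows $v$.}
\end{equation}
Let $\Ds$ be the set of such points in $W'$. It is dense in $W'$, because every interval there reaches a cut and the $x_n$ accumulate on the cuts.

\begin{lem}\label{lem:psi}
The map $\Psi$ extends from $\Ds$ to a continuous map $W'\to\PGL$ with relatively compact image. For each $s\in I$, the function $y\mapsto\Psi(y)(s)$ is nondecreasing from $W_i'$ to $T_i$.
\end{lem}
\begin{proof}
Let $E(y)$ be the set of $s\in I$ such that $\Psi(y)(s)$ has under $f_{c(s)}$ the itinerary that $y$ has under $f_c$. By Lemma~\ref{lem:graphs}, only finitely many iterates have to be checked, so $E(y)$ is open. It contains $x$. Suppose that $s\in E(y)\cap E(y')$ and $\Psi(y)(s)=\Psi(y')(s)$. Then $y$ and $y'$ have the same itinerary, and after enough steps they arrive at points $x_n,x_{n'}$ with $G_n(s)=G_{n'}(s)$. Hence $n=n'$ and $y=y'$.

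Let $y\in\Ds$. As $s$ moves in the component of $E(y)$ containing $x$, the iterates of $\Psi(y)(s)$ therefore cannot cross the graphs $G_n$. These graphs keep $\Psi(y)(s)$ in $W$, and separate its iterates from the cuts $c_i(s)$. Both facts persist at an endpoint of the component lying in $I$. Since no other cut is reached from $W$, that endpoint would belong to $E(y)$. So $E(y)=I$. The graphs of the $\Psi(y)$, $y\in\Ds$, are thus disjoint, which proves monotonicity on $\Ds$.

Choosing $x_n\in W$ in the definition shows that $\Psi(\Ds)\subseteq\Ks^{-1}\Ks$. Fix three values of $s$. Monotonicity at these values gives one-sided limits $\Psi(y\pm)$ at every $y\in W'$. By compactness, a given nontrivial jump $\Psi(y-)^{-1}\Psi(y+)$ forces a jump of a definite size in one of the three monotone functions. It can therefore occur at only finitely many points.

On the other hand, by \eqref{eq:equiv}, the jump is the same, up to inversion, at any two points of $W'$ on a common orbit. If the orbit of $y$ hits a cut, that cut has infinitely many preimages in $W'$. If the orbit is regular, it accumulates on a cut, since otherwise (T) would give a homterval in $W$. It then has infinitely many points in $W'$. In both cases the jump at $y$ is trivial.
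\end{proof}

\begin{proof}[Conclusion of the proof of Prop.~\ref{prop:closing}]
On each $W_i'$, represent $\Psi$ continuously by matrices $\m\Psi$ of determinant $\epsilon_i=\pm1$. The function $\m\Psi$ has bounded variation, because it depends smoothly on three monotone functions. Thus
\[
\m\omega=\epsilon_i\,\m\Psi^{-1}\dd\m\Psi
\]
is a finite nonatomic measure with values in the traceless matrices. Suppose that an interval $Y\subseteq W_i'$ follows $u$ and $u(Y)\subseteq W_j'$. By \eqref{eq:equiv}, $\m\Psi\circ u$ is a constant matrix times $\m\Psi$ on $Y$, and the orientation of $u$ is $\epsilon_i\epsilon_j$. Hence $\m\omega(u(Y))=\m\omega(Y)$.

For $s\in I$, let $\m s$ be a unit vector spanning the line $s$, and set $\nu_s=\det[\m s,\m\omega\m s]$. Then
\[
\nu_s=\det[\m\Psi\m s,\dd\m\Psi\,\m s]=|\m\Psi\m s|^2\,\dd\bigl(\Psi(\cdot)(s)\bigr)\ge0 .
\]
Each $\nu_s$ is thus an invariant length, and $\nu_x\ne0$ because $\Psi(y)(x)=y$. By Lemma~\ref{lem:unique}, every $\nu_s$ is a multiple of $\nu_x$. A traceless matrix $\m X$ is determined linearly by $\det[\m s,\m X\m s]$ at three values of $s$. So $\m\omega=\m X\nu_x$ for a constant matrix $\m X$. Solving this linear equation gives
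\[
\m\Psi(y')=\m\Psi(y)\exp\bigl(\epsilon_i\,\nu_x([y,y'])\,\m X\bigr)\qquad\text{for }y<y'\text{ in }W_i' .
\]

Let $n_0<n_1<\cdots$ be the times at which the orbit of $x$ visits one fixed $W_i'$. The maps $G_{n_l}\circ G_{n_0}^{-1}$ belong to a one-parameter group, so they commute. By (P2), their label sequences are powers of one primitive sequence. Let $g$ be the projective map of that sequence. Infinitely many powers of $g$ lie in $\Ks$, so by (P1) it is conjugate to an irrational rotation. But the points $g^k(x_{n_0})$, $k\ge0$, all lie in arcs with the same label, so they are not dense in $\PP$. This contradiction completes the proof.
\end{proof}

\end{document}
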